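# One-pass Nyström learning in arbitrary order: tight bounds for reservoir and adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Nyström method; Reservoir sampling; Lower bounds

## Abstract

Online Nyström learning projects each gradient step onto the span of a few support vectors. Lin et al. draw $O(\log^2T)$ of them in a preliminary pass over $T$ examples, and suggest reservoir or adaptive sampling as ways to avoid that pass. We determine the cost of both, measured by expected regularized regret on sequences fixed in advance. Fix the regularization parameter $\lambda$ and a convex Lipschitz loss. Suppose that the kernel is bounded and that the eigenvalues of the kernel matrix beyond the first $\lceil\log T\rceil$ sum to at most one. With step size about $c/(\lambda t)$ for a fixed $c\in(1,3]$, regret $O(\log T)$ is attained by a reservoir of size $\sqrt T$, and by adaptive sampling with $O(\log^2T/\log\log T)$ support vectors. Both counts are tight for smooth margin losses with negative slope at zero, including the logistic loss. The first is tight for the reservoir algorithm, even on incoherent matrices of low rank. The second is tight for every one-pass learner, when all examples that ever serve as support vectors are counted. With the usual step size $c=1$, the worst-case error caused by the reservoir degrades to its square root.

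## 1. Introduction

A kernel classifier is a weighted sum of kernel functions centered at its support vectors. Online gradient descent may turn every example into a support vector, so training on $T$ examples takes quadratic time. Budget methods limit the size of each intermediate classifier. However, the average of these classifiers can still contain every example that was ever selected.

The Nyström method [1] avoids both difficulties by working in the span of a random sample. Lin, Zhang, Jin, Weng and Zhang [2] combine it with online regularized learning. For i.i.d. data and a smooth loss, they state that $O(\log^2T)$ uniformly sampled support vectors give the rate $O(\log T/T)$. This requires incoherent eigenvectors and a small sum of eigenvalues beyond the first $O(\log T)$.

Unless the data arrive in random order, drawing the sample takes a pass of its own. Lin et al. name reservoir sampling and adaptive sampling as possible remedies, and leave their analysis open. They also ask whether $\log^2T$ can be lowered to $\log T$.

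In this work, we study these questions for one pass over a sequence in arbitrary order. The difficulty is that the subspace now moves. A gradient component that was discarded cannot be recovered when the subspace grows, and each eviction projects the whole classifier again. For bounded kernels, convex Lipschitz losses and fixed $\lambda$, we obtain the following.

- **Reservoir sampling.** With a reservoir of size $M$ and a kernel matrix of rank $d\le M$, the projections add $O(d/M^2)$ to the expected average regret when $1<c\le3$, and $O(\sqrt d/M)$ when $c=1$. For the linear loss and $M$ below a constant multiple of $T$, we prove a matching lower bound, including the transition in $c$. Incoherence does not help.
- **Adaptive sampling.** Admit each example with probability equal to its squared distance from the current subspace. For $1<c\le3$, this gives expected regret $O(\log T)$ on every fixed sequence. Under the eigenvalue assumption of [2] it selects $O(\log^2T/\log\log T)$ support vectors, without incoherence, smoothness or independence.
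- **A limit for all one-pass learners.** Under that eigenvalue assumption alone, and for losses such as the logistic loss, polylogarithmic regret requires $\Omega(\log^2T/\log\log T)$ support vectors over the whole run.

Section 2 reviews earlier work. Section 3 presents the algorithm and the theorems, whose proofs are in the appendices. Section 4 applies them to two spectral classes, and Section 5 concludes.

## 2. Related work

### 2.1. Kernel learning

*Online regularized learning:* Without a budget, gradient descent with step size $1/(\lambda t)$ has regret $O(\log T)$ [3,4]. The idea of enlarging the step by a factor $c>1$, so that strong convexity absorbs the projection error, comes from [2], where the subspace is fixed. We show that for a reservoir this choice changes the rate.

*Budget online learning:* Projectron [5] admits an example when it is far from the current span. BOGD [6] evicts at random and reweights to stay unbiased. Budgeted Pegasos [7] and POLK [8] allow projections at eviction, and charge for the norm of each projection error separately. Our analysis bounds the vector sum of all the errors, and the regret pays only for its square.

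*Second-order methods:* The algorithms of [9,10] grow a dictionary by ridge leverage scores. Their regret bounds use the curvature of the loss and do not charge the learner for regularization. Our upper bounds need no curvature of the loss.

### 2.2. Nyström method

For batch learning with a fixed sample, see [11]. Online variants include freezing the dictionary once it is full [12] and updating the landmarks by clustering [13]. Reservoir sampling is classical [14]. We know of no earlier tight analysis of its combination with Nyström projections.

Our adaptive rule is the residual-based sampling that Bhaskara et al. [15] use for online low-rank approximation. Controlling the selected points through Gram determinants follows [16,17], and the log-determinant potential is standard [3]. Geometrically growing scales were used in [18] to show that online row sampling pays a logarithmic factor. Lower bounds for matrix approximation do not by themselves give regret bounds, since a learner can profit when the data change. Our construction keeps the best classifier almost constant to prevent this.

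## 3. One-pass kernel learning with the Nyström method

### 3.1. Background and notation

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The examples $(x_t,y_t)$, $t=1,\dots,T$, are fixed in advance, with $y_t\in\{\pm1\}$ and $T\ge3$. Write $\phi_t=\kappa(x_t,\cdot)$. For a set $V$ of indices, let $\mathcal H_V=\mathrm{span}\{\phi_s:s\in V\}$, and let $P_V$ be the orthogonal projection onto $\mathcal H_V$.

The kernel matrix $K=(\kappa(x_s,x_t))$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_T$. As in [2], the tail sum and the coherence of an orthonormal eigenbasis $(u_{ij})$ are
$$\hat\lambda_r=\sum_{j>r}\lambda_j,\qquad \mu=T\max_{i,j}u_{ij}^2 .$$
We denote by $\mathcal S(r,\tau)$ the class of kernels and sequences with $\hat\lambda_r\le\tau$.

The loss $\ell(y,z)$ is convex and $G$-Lipschitz in $z$, and $\ell'$ denotes a subgradient. The regularized loss and the regret are
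$$\mathcal L_t(f)=\frac\lambda2\|f\|^2+\ell(y_t,f(x_t)),\qquad R_T=\sum_{t=1}^T\mathcal L_t(f_t)-\min_{u\in\mathcal H}\sum_{t=1}^T\mathcal L_t(u).$$
For the lower bounds, we call the loss *regular* if in addition $\ell(y,z)=h(yz)$, where $h'$ is $\beta$-Lipschitz and $h'(0)<0$. The logistic loss and the linear loss $h(z)=-Gz$ are regular, and both satisfy the loss assumptions in Section 3.1 of [2].

A *one-pass learner* chooses $f_t$ from the first $t-1$ examples and its own randomness. It *uses the support set* $\mathcal V$ if $f_t\in\mathcal H_{\mathcal V\cap\{1,\dots,t-1\}}$ for all $t$. Thus $|\mathcal V|$ counts every example that ever serves as a support vector.

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2. The Nyström method in one pass

Algorithm 1 is the method of [2] with a dictionary that changes over time. We shift the denominator of the step size by $c-1$, which keeps $\|f_t\|\le G/\lambda$. The default in [2] is $c=3$, while $c=1$ gives the step size of [3,4].

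**Algorithm 1.** One-pass Nyström learning.

1. **Input:** $\lambda>0$, $c\in[1,3]$ and a sampling rule. Set $f_1=0$ and $V_0=\emptyset$.
2. For $t=1,\dots,T$, receive $(x_t,y_t)$, incur $\mathcal L_t(f_t)$, and perform steps 3 and 4.
3. Update the dictionary by the chosen rule.
   - *Reservoir of size $M$:* draw a key $\xi_t$ uniformly from $[0,1]$. Let $V_t$ consist of the $\min(t,M)$ indices $s\le t$ with the smallest keys.
   - *Adaptive:* with probability $\|\phi_t-P_{V_{t-1}}\phi_t\|^2$, set $V_t=V_{t-1}\cup\{t\}$. Otherwise set $V_t=V_{t-1}$.
4. With $\eta_t=c/(\lambda(t+c-1))$, set
$$f_{t+1}=P_{V_t}\big[(1-\eta_t\lambda)f_t-\eta_t\ell'(y_t,f_t(x_t))\phi_t\big].$$
5. **Output:** $\hat f_T=\frac1T\sum_{t=1}^Tf_t$.

Under the reservoir rule, $V_t$ is a uniform sample of the first $t$ indices, and index $t$ is admitted with probability $\min(1,M/t)$.

### 3.3. Reservoir sampling

The upper bound depends on a spectral dimension that is unaffected by the order of the examples:
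$$\Gamma_t=\min\left\{M,\ \inf_{\theta>0}\frac{\log\det(I+\theta MK/t)}{\log(1+\theta)}\right\},\qquad D_M=\frac1T\sum_{t=1}^T\Gamma_t .$$
Letting $\theta\to\infty$ shows that $D_M\le\min\{M,\operatorname{rank}K\}$. Define
$$\Psi_c(\varepsilon)=\min\left\{\varepsilon,\frac{\varepsilon^2}{c-1}\right\}\quad(c>1),\qquad\Psi_1(\varepsilon)=\varepsilon .$$

**Theorem 1.** *For every sequence, every $M\ge1$ and every $c\in[1,3]$, Algorithm 1 with a reservoir of size $M$ satisfies*
$$\mathrm ER_T\le C\frac{G^2}{\lambda}\left[\log T+T\,\Psi_c\!\left(\frac{\sqrt{1+D_M}}{M}\right)\right].$$

The next theorem shows that the second term cannot be improved.

**Theorem 2.** *Let the loss be regular. There are $c_0,c_1>0$, depending only on $|h'(0)|/G$ and $\beta/\lambda$, with the following property. For all integers $1\le d\le M\le c_0T$ and all $c\in[1,3]$, there is a sequence whose kernel matrix has unit diagonal, rank $d+1$ and an eigenbasis with $\mu\le24$, on which Algorithm 1 with a reservoir of size $M$ satisfies*
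$$\mathrm ER_T\ge c_1\frac{G^2}{\lambda}\,\frac{Td}{M^2}.$$
*For the linear loss, the labels can be chosen so that*
$$\mathrm ER_T\ge c_1\frac{G^2}{\lambda}\,T\,\Psi_c\!\left(\frac{\sqrt d}{M}\right).$$

These sequences are easy when a preliminary pass is allowed. They are spanned by $d+1$ vectors, each of which fills at least a $1/(6d)$ fraction of the sequence. With high probability, a uniform sample of size $O(d\log T)$ contains all of them, and then projection causes no error. A reservoir, in contrast, needs about $T/M$ occurrences to notice a direction that first appears in the middle of the sequence.

### 3.4. Adaptive sampling

For an integer $r\ge1$ and $0<\tau\le r$, define
$$M_*(r,\tau)=r\left(1+\frac{\log T}{\log\big((r/\tau)\log T\big)}\right).$$

**Theorem 3.** *For every sequence and every $c\in(1,3]$, Algorithm 1 with the adaptive rule satisfies*
$$\mathrm ER_T\le\frac{C}{c-1}\,\frac{G^2}{\lambda}\log T,\qquad \mathrm E\,\theta^{|V_T|}\le\det(I+\theta K)\quad\text{for all }\theta>0 .$$
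*On $\mathcal S(r,\tau)$ with $0<\tau\le r$, we have $\mathrm E|V_T|\le3M_*(r,\tau)$, and $|V_T|\le6M_*(r,\tau)$ with probability at least $1-T^{-3}$.*

The rule needs no knowledge of $T$, $r$ or $\tau$. It never evicts, so $V_T$ also supports the averaged classifier.

For i.i.d. examples with regularized risk $\mathcal L=\mathrm E\mathcal L_t$, convexity gives $\mathrm E\mathcal L(\hat f_T)-\min\mathcal L\le\mathrm ER_T/T$. Hence the rate $O(\log T/T)$ of [2] holds in expectation against every comparator, including the minimizer of the unregularized risk used there.

No one-pass learner can improve the order of $M_*$.

**Theorem 4.** *Fix a regular loss, $\lambda>0$ and an integer $A\ge2$. There are $c_2>0$ and $T_0$ such that the following holds whenever $T\ge T_0$ and $0<\tau\le r\le\sqrt T$. If a one-pass learner uses a support set with*
$$\mathrm E|\mathcal V|\le\frac{M_*(r,\tau)}{64A}$$
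*on every member of $\mathcal S(r,\tau)$, then $\mathrm ER_T\ge c_2\log^AT$ on some member of $\mathcal S(r,\tau)$.*

The proof uses the linear kernel. It allows the learner to store all past examples and to perform unlimited computation.

## 4. Consequences

In this section, $\lambda$, $c$ and the loss are fixed.

### 4.1. Nearly low-rank kernel matrices

Consider $\mathcal S(r,1)$ with $r=\lceil\log T\rceil$, which is the spectral regime of [2].

**Table 1.** Size needed for expected regret $O(\log T)$ throughout $\mathcal S(\lceil\log T\rceil,1)$, for a regular loss.

| Method | Quantity counted | Size |
|---|---|---|
| Reservoir, $c=1$, linear loss | $M$ | $\Omega(T/\sqrt{\log T})$ |
| Reservoir, $1<c\le3$ | $M$ | $\Theta(\sqrt T)$ |
| Adaptive, $1<c\le3$ | expected total support | $O(\log^2T/\log\log T)$ |
| Any one-pass learner | expected total support | $\Omega(\log^2T/\log\log T)$ |

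The last two rows are Theorems 3 and 4. The reservoir lower bounds follow from Theorem 2 with $d=\min\{M,r-1\}$.

For the reservoir upper bound, take $M=\lfloor\sqrt T\rfloor$ and use
$$\log\det(I+\theta MK/t)\le r\log(1+\theta MT)+\theta M/t .$$
For $t\ge T^{3/4}$, the choice $\theta=T^{1/4}$ gives $\Gamma_t=O(r)$. For smaller $t$, the choice $\theta=1$ gives $\Gamma_t=O(r\log T+M/t)$. Thus $D_M=O(\log T)$, and Theorem 1 gives regret $O(\log T)$.

### 4.2. Power-law spectra

Suppose that $\lambda_j\le T(2/j)^\nu$ for a fixed $\nu>1$. Taking $\theta=1$ and comparing the sum with an integral gives $\Gamma_t=O((MT/t)^{1/\nu})$, so $D_M=O(M^{1/\nu})$. The end of Appendix B shows that the lower bounds of Theorem 2 hold in this class with $d=\lfloor M^{1/\nu}\rfloor$.

As $T\to\infty$, the worst-case expected average regret of the reservoir algorithm therefore has order
$$M^{-(2-1/\nu)}\quad(1<c\le3,\text{ regular loss}),\qquad M^{-(1-1/(2\nu))}\quad(c=1,\text{ linear loss}).$$
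Changing the step size by a constant factor thus doubles the worst-case exponent.

## 5. Conclusion

We have analyzed both remedies proposed in [2] for the preliminary pass. On nearly low-rank sequences in arbitrary order, with a regular loss and $1<c\le3$, logarithmic expected regret takes a reservoir of size $\Theta(\sqrt T)$. Adaptive sampling achieves it with $O(\log^2T/\log\log T)$ support vectors in total, which is optimal among one-pass learners.

Our lower bounds concern regret on sequences that are not identically distributed, so they do not decide the i.i.d. version of the question in [2]. Theorem 4 counts all support vectors ever used, and its class has no coherence restriction. We leave open whether bounded coherence lowers that count to $O(\log T)$, and whether our regret bounds hold with high probability.

## Appendix A. Proof of Theorem 1

In all appendices we take $G=\lambda=1$. This loses no generality: substitute $f=(G/\lambda)\bar f$ and $\bar\ell(y,z)=(\lambda/G^2)\ell(y,Gz/\lambda)$. The substitution preserves Algorithm 1 and divides the regret by $G^2/\lambda$. We work in the finite-dimensional span of the $\phi_t$.

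Put $a_t=-\ell'(y_t,f_t(x_t))\in[-1,1]$ and $\omega=1-1/c$. The step sizes satisfy
$$\eta_1=1,\qquad \frac1t\le\eta_t\le\min\Big\{1,\frac3t\Big\},\qquad \frac1{\eta_t}-1=\frac1{\eta_{t-1}}-\omega\quad(t\ge2).\tag{A.1}$$

We compare $f_t$ with the unprojected sequence driven by the same coefficients:
$$g_1=0,\qquad g_{t+1}=(1-\eta_t)g_t+\eta_ta_t\phi_t .$$
Both sequences stay in the unit ball. We also measure how well $f_{s+1}$ is represented by the support vectors that survive until time $4s$:
$$U_s=\bigcap_{t=s}^{\min(4s,T)}V_t,\qquad\Delta_s=\operatorname{dist}(f_{s+1},\mathcal H_{U_s}).$$

The first lemma reduces the regret to these two quantities. It holds for any sampling rule.

**Lemma 1.** *Let $\varepsilon_t>0$ be nonincreasing, with $t\varepsilon_t^2$ nondecreasing. Suppose that $\mathrm E\|g_{t+1}-f_{t+1}\|^2\le\varepsilon_t^2$ and $\mathrm E\Delta_t^2\le\varepsilon_t^2$ for all $t\le T$. Then, with $\mathcal E=\sum_{t=1}^T\varepsilon_t^2$,*
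$$\mathrm ER_T\le C\Big[\log T+T\,\Psi_c\big(\sqrt{\mathcal E/T}\big)\Big].$$

**Proof.** Let $u$ be the minimizer in the definition of $R_T$. Its optimality condition gives $\|u\|\le1$.

Write $\nabla_t=f_t-a_t\phi_t$, so that $\|\nabla_t\|\le2$. Define $b_t$ by $f_t-\eta_t\nabla_t=f_{t+1}+\eta_tb_t$. Then $b_t\perp\mathcal H_{V_t}$, and in particular $b_t\perp f_{t+1}$. Subtracting $u$ from both sides and comparing squared norms gives
$$\langle\nabla_t,f_t-u\rangle\le\frac{\|f_t-u\|^2-\|f_{t+1}-u\|^2}{2\eta_t}+2\eta_t+\langle b_t,u\rangle .$$
By strong convexity, $\mathcal L_t(f_t)-\mathcal L_t(u)\le\langle\nabla_t,f_t-u\rangle-\frac12\|f_t-u\|^2$. Let $B_n=\sum_{t\le n}b_t$. Summing and using (A.1),
$$R_T\le6(1+\log T)+\langle B_T,u\rangle-\frac\omega2\sum_{s=1}^T\|f_{s+1}-u\|^2.\tag{A.2}$$

The difference $z_t=g_t-f_t$ obeys $z_{t+1}=(1-\eta_t)z_t+\eta_tb_t$. By (A.1),
$$B_n=\frac{z_{n+1}}{\eta_n}+\omega\sum_{t=2}^nz_t .$$
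Since $\varepsilon_t\le\varepsilon_n\sqrt{n/t}$ for $t\le n$, Minkowski's inequality yields
$$(\mathrm E\|B_n\|^2)^{1/2}\le n\varepsilon_n+\sum_{t<n}\varepsilon_t\le3n\varepsilon_n.\tag{A.3}$$
Hence $\mathrm E\langle B_T,u\rangle\le3T\varepsilon_T\le3\sqrt{T\mathcal E}$. This proves the bound with the first entry of $\Psi_c$.

For the second entry, let $c>1$. We cancel most of $\langle B_T,u\rangle$ against the last term of (A.2). We have $\|b_1\|\le1$. Split the remaining times into windows $(m,n]$, where $m<T$ runs over $1,2,4,\dots$ and $n=\min(2m,T)$.

Fix a window and put $Z=\|B_n-B_m\|$. Let $I_m$ be the set of integers in $(m/2,m]$, so $|I_m|\ge m/2$. For $s\in I_m$ and $t\in(m,n]$, we have $U_s\subseteq V_t$. Therefore $B_n-B_m\perp\mathcal H_{U_s}$, and
$$\langle B_n-B_m,u\rangle\le Z\operatorname{dist}(u,\mathcal H_{U_s})\le Z\big(\Delta_s+\|f_{s+1}-u\|\big).$$
Averaging over $s\in I_m$ and applying Young's inequality,
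$$\langle B_n-B_m,u\rangle\le\frac Z{|I_m|}\sum_{s\in I_m}\Delta_s+\frac{Z^2}{\omega m}+\frac\omega2\sum_{s\in I_m}\|f_{s+1}-u\|^2 .$$

The sets $I_m$ are disjoint, so the last terms are absorbed in (A.2). By (A.3), $\mathrm EZ^2\le81m^2\varepsilon_m^2$. Also $\mathrm E\Delta_s^2\le2\varepsilon_m^2$ for $s\in I_m$. The first two terms therefore have expectation at most
$$\frac{94\,m\varepsilon_m^2}{\omega}\le\frac{188}{\omega}\sum_{s\in I_m}\varepsilon_s^2 .$$
Summing over the windows and using $\omega\ge(c-1)/3$ completes the proof. □

The second lemma controls repeated projections. They may be chosen freely, provided that they preserve a randomly selected set of examples.

**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration, and let $\zeta_t\in\{0,1\}$ be $\mathcal F_t$-measurable. Put*
$$p_t=\Pr(\zeta_t=1\mid\mathcal F_{t-1}),\quad W_t=\{s\le t:\zeta_s=1\},\quad Q_t=I-P_{W_t},\quad\delta_t=\|Q_{t-1}\phi_t\|,$$
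*and assume that $p_t>0$ whenever $\delta_t>0$. Let $\alpha_t$ be bounded and $\mathcal F_{t-1}$-measurable. Let $P_t$ be an $\mathcal F_t$-measurable orthogonal projection whose range contains $\mathcal H_{W_t}$. Define*
$$S_0=0,\qquad S_t=P_t(S_{t-1}+\alpha_t\phi_t),\qquad\Lambda=\mathrm E\sum_{t\le n:\ \delta_t>0}\frac{\alpha_t^2\delta_t^2}{p_t}.$$
*Then*
$$\mathrm E\|Q_nS_n\|^2\le4\Lambda,\qquad\mathrm E\Big\|\sum_{t\le n}\alpha_t\phi_t-S_n\Big\|^2\le16\Lambda .$$

**Proof.** Let $v_t=Q_{t-1}\phi_t/\delta_t$, with $v_t=0$ if $\delta_t=0$. Put $Y_t=S_{t-1}+\alpha_t\phi_t$ and $m_t=\langle Y_t,v_t\rangle$. Note that $m_t$ is $\mathcal F_{t-1}$-measurable.

The range condition implies that $P_t$ commutes with $Q_t$, so $\|Q_tS_t\|\le\|Q_tY_t\|$. Moreover,
$$\|Q_tY_t\|^2=\|Q_{t-1}Y_t\|^2-\zeta_tm_t^2,\qquad Q_{t-1}S_{t-1}=Q_{t-1}Y_t-\alpha_t\delta_tv_t .$$
Together these give
$$\|Q_tS_t\|^2+\zeta_tm_t^2\le\|Q_{t-1}S_{t-1}\|^2+2\alpha_t\delta_tm_t .$$
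Let $X=\mathrm E\big[\|Q_nS_n\|^2+\sum_{t\le n}\zeta_tm_t^2\big]$, which is finite. Summing and applying the Cauchy–Schwarz inequality,
$$X\le2\sqrt\Lambda\Big(\mathrm E\sum_{t\le n}p_tm_t^2\Big)^{1/2}\le2\sqrt{\Lambda X}.$$
Thus $X\le4\Lambda$, which gives the first claim.

The same argument applies with every $P_t$ replaced by $I$. Denote the resulting quantities by $S_t'=\sum_{s\le t}\alpha_s\phi_s$, $m_t'$ and $X'\le4\Lambda$.

The increment of $S_s'-S_s$ at time $s$ is $(I-P_s)Y_s$, which is orthogonal to $\mathcal H_{W_s}$. If $\zeta_t=1$, then $v_t\in\mathcal H_{W_s}$ for all $s\ge t$, and so
$$\langle S_n'-S_n,v_t\rangle=\langle S_{t-1}'-S_{t-1},v_t\rangle=m_t'-m_t .$$
The nonzero $v_t$ with $t\in W_n$ form an orthonormal basis of $\mathcal H_{W_n}$. Hence
$$\|S_n'-S_n\|^2=\|Q_nS_n'-Q_nS_n\|^2+\sum_{t\le n}\zeta_t(m_t'-m_t)^2,$$
whose expectation is at most $2X'+2X\le16\Lambda$. □

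To apply Lemma 2 at time $n$, we take
$$\alpha_t=w_ta_t,\qquad w_t=\eta_t\prod_{s=t+1}^n(1-\eta_s).\tag{A.4}$$
By (A.1), $w_{t-1}/w_t=1-\omega\eta_{t-1}\le1$. Therefore $|\alpha_t|\le\eta_n\le3/n$. Unrolling the recursions shows that $\sum_{t\le n}\alpha_t\phi_t=g_{n+1}$. It also shows that $S_n=f_{n+1}$ whenever $P_t=P_{V_t}$ for all $t\le n$.

**Proof of Theorem 1.** Fix $n\le T$. If $8n\le M$, then nothing is rejected or evicted up to time $4n$, so $g_{n+1}=f_{n+1}$ and $\Delta_n=0$.

Otherwise, put $p=M/(8n)$. Apply Lemma 2 with the filtration generated by the keys, the coefficients (A.4), and
$$\zeta_t=\mathbf 1[\xi_t\le p],\qquad P_t=P_{V_t\cup W_t}.$$
Then
$$\Lambda\le\frac9{n^2p}\,\mathrm E\sum_{t\le n}\delta_t^2=\frac{576}{M^2}\,\mathrm E\sum_{t\le n}\zeta_t\delta_t^2 .$$

The last expectation is at most $np\le M$. For a spectral bound, fix $\theta>0$ and let $\Sigma_t=\sum_{s\in W_t}\phi_s\otimes\phi_s$. Since $(I+\theta\Sigma_{t-1})^{-1}\succeq Q_{t-1}$, each $t$ with $\zeta_t=1$ multiplies $\det(I+\theta\Sigma_{t-1})$ by at least $1+\theta\delta_t^2\ge(1+\theta)^{\delta_t^2}$. Concavity and monotonicity of $\log\det$ now give
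$$\log(1+\theta)\,\mathrm E\sum_{t\le n}\zeta_t\delta_t^2\le\log\det(I+\theta\,\mathrm E\Sigma_n)\le\log\det(I+\theta MK/n).$$
Thus $\Lambda\le576\,\Gamma_n/M^2$.

Let $N$ count the keys that are at most $p$ among the first $\min(4n,T)$. Its mean is at most $M/2$, so
$$\Pr(N>M)\le2^{-M}\mathrm E2^N\le2^{-M}e^{M/2}\le e^{-M/6}.$$
On the event $N\le M$, we have $W_t\subseteq V_t$ for all $t\le n$, and $W_n\subseteq U_n$. On this event, therefore, $S_n=f_{n+1}$ and $\Delta_n\le\|Q_nS_n\|$. On its complement we use $\|g_{n+1}-f_{n+1}\|\le2$ and $\Delta_n\le1$.

Both second moments in Lemma 1 are consequently at most
$$16\Lambda+4e^{-M/6}\le\varepsilon_n^2:=C(1+\Gamma_n)/M^2 .$$
The sequence $\Gamma_n$ is nonincreasing. The sequence $n\Gamma_n$ is nondecreasing, because $n\log(1+x/n)$ is nondecreasing in $n$ for $x\ge0$. Lemma 1 applies with $\mathcal E=CT(1+D_M)/M^2$ and gives the theorem. □

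## Appendix B. Proof of Theorem 2

Subtract a constant so that $h(0)=0$, and let $h_0=-h'(0)\in(0,1]$. Put
$$c_0=\frac{h_0^2}{1000(1+\beta)},\qquad n=\Big\lfloor\frac{c_0T}M\Big\rfloor,\qquad N=d\Big\lfloor\frac T{3d}\Big\rfloor,\qquad s=\frac{n\sqrt d}T .$$
Then $T/6\le N\le T/3$, $dn\le N$ and $s\ge c_0\sqrt d/(2M)$.

*The sequence.* Use the linear kernel, orthonormal vectors $e_0,\dots,e_d$, and $\bar e=d^{-1/2}\sum_{i=1}^de_i$. The labels are independent signs with the following means $\bar y_t$.

1. The first $T-2N$ inputs equal $e_0$, with $\bar y_t=0$.
2. The next $N$ inputs cycle through $e_1,\dots,e_d$. The first $dn$ of them, called the *burst*, have label $+1$. The others have $\bar y_t=0$.
3. The last $N$ inputs equal $\bar e$, with $\bar y_t=\gamma$, where $\gamma\in[0,1]$ is chosen below.

We bound the regret averaged over the labels. Some fixed labeling then attains the bound.

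*Rank and coherence.* The rank is $d+1$. Every $\mathbb R^k$ has an orthonormal cosine basis that contains the constant unit vector and has squared entries at most $2/k$. Use such bases on parts 1 and 3. On part 2, use the tensor product of the bases of $\mathbb R^d$ and $\mathbb R^{N/d}$.

All these vectors are eigenvectors of $K$, except the constant vectors of parts 2 and 3. Those two span an invariant plane, whose unit vectors have squared entries at most $1/N$. Diagonalizing $K$ on this plane gives an eigenbasis with $\mu\le4T/N\le24$.

*The burst.* Let $J$ be the number of $i\ge1$ for which a copy of $e_i$ is admitted during the burst. In the burst we have $t>T/3$, so the admission probability is at most $3M/T$ and $\eta_t\le9/T$. In particular, $\mathrm EJ\le3c_0d$.

Before part 3, every $P_{V_t}$ is a coordinate projection. Until the burst ends, coordinate $i\ge1$ of the classifier therefore stays zero unless $i$ is counted by $J$. In that case its absolute value is at most $9n/T$. Since $h(z)\ge-|z|$, the expected loss of the learner during the burst is at least
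$$-\frac{9n^2}T\,\mathrm EJ\ge-27c_0Ts^2.\tag{B.1}$$
In every round with $\bar y_t=0$, its expected loss is nonnegative by Jensen's inequality.

*Regular losses.* Take $\gamma=0$. Since $h(z)\le-h_0z+\beta z^2/2$, the comparator $b\bar e$ has expected total loss at most $-h_0bTs+T(1+\beta)b^2/2$. Choosing $b=h_0s/(1+\beta)$ and using (B.1),
$$\mathrm ER_T\ge\Big(\frac{h_0^2}{2(1+\beta)}-27c_0\Big)Ts^2\ge c_0Ts^2 .$$
This proves the first bound.

*The linear loss.* Now $h(z)=-z$ and $c_0=10^{-3}$. Given the keys, $f_t$ is linear in the earlier labels. Its conditional mean $\bar f_t$ thus obeys
$$\bar f_{t+1}=P_{V_t}\big[(1-\eta_t)\bar f_t+\eta_t\bar y_t\phi_t\big].$$
The conditional expected loss in round $t$ is at least $\frac12\|\bar f_t\|^2-\bar y_t\bar f_t(x_t)$.

The mean $\bar f_t$ vanishes in part 1. After the burst its norm is at most $\chi=9n\sqrt J/T$, and the norm does not increase during the rest of part 2. Note that
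$$\mathrm E\chi\le9\sqrt{3c_0}\,s\le s/2 .$$

Let $m=T-N$, and for $t>m$ let $\pi_t=\prod_{j=m+1}^{t-1}(1-\eta_j)$. Projections do not increase norms, so in part 3
$$\|\bar f_t\|\le\gamma(1-\pi_t)+\chi .$$
The convex function $\psi(x)=x^2/2-\gamma x$ has slope in $[-\gamma,0]$ at $x=\gamma(1-\pi_t)$. Hence the conditional expected loss in round $t>m$ is at least
$$\psi(\|\bar f_t\|)\ge\frac{\gamma^2}2(\pi_t^2-1)-\gamma\chi.\tag{B.2}$$

Bernoulli's inequality gives $1-\eta_j=(1+\frac c{j-1})^{-1}\ge(\frac{j-1}j)^c$. Since $m/(t-1)\in[1/2,1]$, it follows that
$$\pi_t^2\ge\Big(\frac m{t-1}\Big)^{2c}\ge\Big(\frac m{t-1}\Big)^24^{-(c-1)}\ge\frac{m^2}{t(t-1)}-2(c-1).$$
Summing over $m<t\le T$ gives $\sum_t\pi_t^2\ge N-N^2/T-2(c-1)N$. By (B.2), the expected loss in part 3 is at least
$$-\frac{\gamma^2N^2}{2T}-(c-1)N\gamma^2-\frac{N\gamma s}2.\tag{B.3}$$

The comparator $(s+N\gamma/T)\bar e$ has expected total loss $-(Ts+N\gamma)^2/(2T)$. Combining this with (B.1) and (B.3),
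$$\mathrm ER_T\ge\Big(\frac12-27c_0\Big)Ts^2+N\gamma\Big(\frac s2-(c-1)\gamma\Big).$$
Take $\gamma=\min\{1,s/(4(c-1))\}$, with $\gamma=1$ if $c=1$. Then $\mathrm ER_T\ge N\gamma s/4\ge T\Psi_c(s)/96$. Since $s\ge\sqrt d/(2000M)$, the second bound follows. □

*The power-law variant.* Replace the inputs of part 2 that follow the burst by $e_0$. The regret estimates above are unchanged, although the coherence bound is lost. Apart from its two largest eigenvalues, $K$ now has $d-1$ nonzero eigenvalues, all equal to $n$. For $d=\lfloor M^{1/\nu}\rfloor$ we have $n\le Td^{-\nu}$. Thus $\lambda_j\le T(2/j)^\nu$ for all $j$, as used in Section 4.2.

## Appendix C. Proof of Theorem 3

*Regret.* Apply Lemma 2 with $W_t=V_t$, $P_t=P_{V_t}$, $p_t=\delta_t^2$ and the coefficients (A.4). Then $\Lambda\le9/n$, so $\mathrm E\|g_{n+1}-f_{n+1}\|^2\le144/n$. There are no evictions, so $\Delta_n=0$. Lemma 1 with $\varepsilon_n^2=144/n$ gives the regret bound.

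*Support vectors.* Fix $S\subseteq\{1,\dots,T\}$. The probability that $V_T=S$ is at most the product of the admission probabilities of the members of $S$. Therefore
$$\Pr(V_T=S)\le\prod_{t\in S}\operatorname{dist}^2\big(\phi_t,\mathcal H_{S\cap\{1,\dots,t-1\}}\big)=\det K_{S,S}.$$
Summing over $S$,
$$\mathrm E\,\theta^{|V_T|}\le\sum_S\theta^{|S|}\det K_{S,S}=\det(I+\theta K).$$

On $\mathcal S(r,\tau)$, choose $\theta=(r/\tau)\log T>1$. Since $\lambda_1\le T$,
$$\log\det(I+\theta K)\le r\log(1+\theta T)+\theta\tau\le r\log\theta+3r\log T .$$
Jensen's inequality gives $\mathrm E|V_T|\le r+3r\log T/\log\theta\le3M_*$. By Markov's inequality, with probability at least $1-T^{-3}$,
$$|V_T|\le r+\frac{(3r+3)\log T}{\log\theta}\le6M_* .\qquad\square$$

## Appendix D. Proof of Theorem 4

The sequence presents the same $r$ directions with increasing precision. Each phase is long enough that the support vectors of earlier phases are too imprecise for it.

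*The sequence.* Put
$$\theta=\frac r\tau\log T,\qquad\rho=\lceil\theta\rceil^A,\qquad L=1+\Big\lfloor\frac{\log T}{8\log\rho}\Big\rfloor .$$
For $k=1,\dots,L$, phase $k$ has length $n_k$ and noise level $\sigma_k>0$, where
$$n_k=\lceil T^{3/4}\rceil\rho^{k-1},\qquad\sigma_k^2=\frac\tau{Ln_k}\le1 .$$
Since $\theta\ge\log T$, for large $T$ we have $\sum_kn_k\le4T^{7/8}\le T$. The remaining rounds form phase $L+1$, with $\sigma_{L+1}=0$.

Use the linear kernel and orthonormal vectors $e_i$ and $e_{i,k}$, for $i\le r$ and $k\le L+1$. In each round of phase $k$, draw $i$ independently and uniformly from $\{1,\dots,r\}$, and present
$$x_{i,k}=(e_i+\sigma_ke_{i,k})/\sqrt2$$
with label $+1$.

Every realization of $K$ is the sum of two positive semidefinite matrices. One has rank at most $r$, and the other has trace $\sum_kn_k\sigma_k^2/2=\tau/2$. By the variational principle for sums of eigenvalues, every realization belongs to $\mathcal S(r,\tau)$.

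*One comparator serves all phases.* The function $q\mapsto q+h'(q/(2r))$ is continuous and strictly increasing. It is negative at $0$ and nonnegative at $1$. Let $q\in(0,1]$ be its zero. By monotonicity of $h'$, we have $q\ge q_1$, where $q_1>0$ is the zero for $r=1$. Put
$$u=\frac q{\sqrt2\,r}\sum_{i=1}^re_i .$$

The expected loss in phase $k$ is $F_k(f)=\frac12\|f\|^2+\frac1r\sum_ih(f(x_{i,k}))$. Since $u(x_{i,k})=q/(2r)$,
$$\nabla F_k(u)=-\frac{q\sigma_k}{\sqrt2\,r}\sum_ie_{i,k},\qquad\|\nabla F_k(u)\|^2\le\frac{\sigma_k^2}{2r}.$$
Strong convexity and Young's inequality give
$$F_k(f)-F_k(u)\ge\frac14\|f-u\|^2-\frac{\sigma_k^2}{2r}.$$
The classifier $f_t$ is independent of $x_t$, and $\tau\le r$. Averaging also over the sequence, we obtain
$$\mathrm ER_T\ge\frac14\,\mathrm E\sum_{t=1}^T\|f_t-u\|^2-\frac12.\tag{D.1}$$

*Each phase needs new support vectors.* For $k\le L$, call the pair $(i,k)$ *missed* if no example in $\mathcal V$ equals $x_{i,k}$. At least $rL-|\mathcal V|$ pairs are missed.

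If $(i,k)$ is missed, then throughout phase $k$ the classifier $f_t$ is orthogonal to
$$v_{i,k}=e_i-\sum_{j<k}\sigma_j^{-1}e_{i,j}.$$
Indeed, this vector is orthogonal to every input of phases $1,\dots,k$ other than $x_{i,k}$. For fixed $k$, the vectors $v_{i,k}$ are mutually orthogonal, and $\langle u,v_{i,k}\rangle=q/(\sqrt2\,r)$. Bessel's inequality therefore gives
$$\sum_{t=1}^T\|f_t-u\|^2\ge\frac{q^2}{2r^2}\sum_{(i,k)\text{ missed}}\frac{n_k}{\|v_{i,k}\|^2}.\tag{D.2}$$

We have $\sum_{j<k}n_j\le2n_k/\rho$ and $\rho\tau\ge\theta^{A-1}r\log T\ge r\log^AT$. For large $T$, the assumption $r\le\sqrt T$ also gives $T^{3/4}\ge r\log^AT$. Hence
$$\frac{\|v_{i,k}\|^2}{n_k}=\frac1{n_k}+\frac L{\tau n_k}\sum_{j<k}n_j\le T^{-3/4}+\frac{2L}{\rho\tau}\le\frac{3L}{r\log^AT}.$$
Substituting into (D.1) and (D.2),
$$\mathrm ER_T\ge\frac{q^2\log^AT}{24}\Big(1-\frac{\mathrm E|\mathcal V|}{rL}\Big)-\frac12 .$$

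Finally, $\log\rho\le2A\log\theta$ for large $T$, so
$$\frac{rL}2\ge\frac r4\Big(1+\frac{\log T}{16A\log\theta}\Big)\ge\frac{M_*(r,\tau)}{64A}\ge\mathrm E|\mathcal V| .$$
It follows that $\mathrm ER_T\ge q_1^2\log^AT/48-1/2\ge q_1^2\log^AT/96$ for large $T$. Some realization of the sequence attains this bound. □

## References

[1] C. Williams, M. Seeger, Using the Nyström method to speed up kernel machines, Adv. Neural Inf. Process. Syst. (2001) 682–688.

[2] M. Lin, L. Zhang, R. Jin, S. Weng, C. Zhang, Online kernel learning with nearly constant support vectors, Neurocomputing, doi:10.1016/j.neucom.2015.10.002.

[3] E. Hazan, A. Agarwal, S. Kale, Logarithmic regret algorithms for online convex optimization, Mach. Learn. 69 (2007) 169–192.

[4] S. Shalev-Shwartz, Y. Singer, N. Srebro, Pegasos: primal estimated sub-gradient solver for SVM, in: International Conference on Machine Learning, 2007, pp. 807–814.

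[5] F. Orabona, J. Keshet, B. Caputo, The Projectron: a bounded kernel-based perceptron, in: International Conference on Machine Learning, 2008, pp. 720–727.

[6] P. Zhao, J. Wang, P. Wu, R. Jin, S. Hoi, Fast bounded online gradient descent algorithms for scalable kernel-based online learning, in: International Conference on Machine Learning, 2012.

[7] Z. Wang, K. Crammer, S. Vucetic, Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training, J. Mach. Learn. Res. 13 (2012) 3103–3131.

[8] A. Koppel, G. Warnell, E. Stump, A. Ribeiro, Parsimonious online learning with kernels via sparse projections in function space, arXiv:1612.04111.

[9] D. Calandriello, A. Lazaric, M. Valko, Efficient second-order online kernel learning with adaptive embedding, Adv. Neural Inf. Process. Syst. (2017).

[10] R. Jézéquel, P. Gaillard, A. Rudi, Efficient online learning with kernels for adversarial large scale problems, arXiv:1902.09917.

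[11] A. Rudi, R. Camoriano, L. Rosasco, Less is more: Nyström computational regularization, arXiv:1507.04717.

[12] J. Lu, S. Hoi, J. Wang, P. Zhao, Z.-Y. Liu, Large scale online kernel learning, J. Mach. Learn. Res. 17 (2016).

[13] S. Si, S. Kumar, Y. Li, Nonlinear online learning with adaptive Nyström approximation, arXiv:1802.07887.

[14] J. Vitter, Random sampling with a reservoir, ACM Trans. Math. Softw. 11 (1985) 37–57.

[15] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam, Residual based sampling for online low rank approximation, in: IEEE Symposium on Foundations of Computer Science, 2019.

[16] A. Deshpande, S. Vempala, Adaptive sampling and fast low-rank matrix approximation, in: APPROX/RANDOM, 2006.

[17] Y. Sun, F. Gomez, J. Schmidhuber, On the size of the online kernel sparsification dictionary, arXiv:1206.4623.

[18] M. Cohen, C. Musco, J. Pachocki, Online row sampling, in: APPROX/RANDOM, 2016.
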